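# Metropolis–Hastings in Mixed Precision: Second-Order Bias and Sharp Burn-In

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-precision arithmetic makes sampling from a neural network cheaper, but it adds an error to the log-density that is the same on every visit to a configuration. Solinas, Valenti, Bou-Rabee and Wiersema bounded the resulting stationary bias of Metropolis–Hastings sampling by a term linear in the noise level $\sigma$, times a one-step mixing factor. That factor is infinite for single-spin flips on three or more spins. We prove bounds that hold for every irreducible Metropolis–Hastings chain. Under their assumption of Gaussian increments, together with sign symmetry, the noise-averaged bias is of second order. For independent Gaussian errors we remove the mixing factor and control the low-precision chain at finite time. From a warm start, expectations equilibrate to accuracy $e^{-\Lambda}$ within $C\gamma^{-1}\Lambda e^{2\sigma\sqrt\Lambda+C\sigma^2}$ steps, where $\gamma$ is the spectral gap of the exact chain and $C$ is absolute. The constant $2$ is optimal. The bound holds for every target and system size, although the gap of the low-precision chain itself can be superpolynomially smaller than $\gamma$.

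## I. Introduction

When a probability distribution is represented by a neural network, each step of Markov chain Monte Carlo costs a forward pass. Running that pass in half precision saves time on current hardware. For neural quantum states, Solinas et al. [1] report that it accelerates Metropolis–Hastings (MH) sampling by up to a factor of $3.5$, with no visible loss of accuracy.

A theory of this observation must answer two questions: how far rounding moves the stationary distribution, and how long the rounded chain needs to reach it. The main theorem of [1] addresses the first. The second is delicate because rounding errors are frozen. Among exponentially many configurations, some receive large errors and become permanent traps or barriers. Here we answer both questions using only the noise level and properties of the exact chain.

### A. Our Contribution

1. Under the increment assumption of [1] and sign symmetry of the noise, we bound the noise-averaged bias by $\sigma^2/(2\gamma)$ in the centered case. No one-step contraction is needed (Theorem III.1).

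2. For Gaussian errors of bounded variance and arbitrary covariance, we show that the low-precision chain reaches any fixed accuracy from a warm start in $O(1/\gamma)$ steps (Theorem III.2).

3. For independent sub-Gaussian errors we prove a burn-in bound with the optimal leading exponent (Theorems III.3 and IV.1). This is our principal technical result. It yields a finite-time version of the main theorem of [1] in which the bias carries no mixing factor (Theorem III.4).

### B. Previous Work

Classical perturbation bounds multiply a one-step error by a mixing time [2, 3], and [1] follows this route. The square root of that time often suffices. This follows from the transportation-information inequality of Guillin, Léonard, Wu and Yao [4], and it has been developed for Gibbs samplers in [5, 6]. Random log-likelihoods are treated in [7, 8], with Hellinger bounds of first order in the error. The bounds of [4–8] compare distributions and do not give a convergence rate for the perturbed chain.

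Such rates are usually obtained from the Holley–Stroock principle [9] or related comparisons [10]. These pay for the largest error on the state space, which grows with the system size. Unbounded noise has been handled in special geometries, such as the random energy model [11, 12] and random conductances on $\mathbb Z^d$ [13].

Two works are closest to ours. Mathieu and Picco [12] show that Metropolis dynamics for the high-temperature random energy model, started uniformly, equilibrates much faster than its gap suggests. In our terms their exact target is uniform, and their proof uses explicit paths in the cube. Andrieu, Lee, Power and Wang [14] obtain subgeometric rates for general pseudo-marginal chains with lognormal weights. There the weight is redrawn at every proposal, so no barrier persists. We treat frozen noise with an arbitrary target and proposal. We know of no earlier bound in this setting whose loss relative to $1/\gamma$ is independent of the chain.

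## II. Variational Monte Carlo

In variational Monte Carlo, a wavefunction $\psi$ on $N$ spins defines the target $\pi(x)\propto|\psi(x)|^2$. The energy and its gradient are built from expectations $\pi(f)=\sum_x\pi(x)f(x)$. The scheme of [1] evaluates $f$ in double precision and lowers the precision only in the sampler. We therefore take $f$ to be deterministic.

Let $\mathcal X$ be any finite set with at least two points, and let $\pi>0$ on $\mathcal X$. For a proposal kernel $q$, the exact chain is

$$
P(x,y)=\min\Big\{q(y|x),\ \frac{\pi(y)}{\pi(x)}\,q(x|y)\Big\},\qquad y\ne x .
$$

We assume that $P$ is irreducible and write $\gamma=1-\lambda_2(P)$. Single-spin flips on $\{0,1\}^N$ are a special case. If $\psi$ has zeros, $\mathcal X$ is its support, and a flip that leaves the support counts as a proposal to stay.

We write $\|f\|_\pi^2=\pi(f^2)$. We also use the inverse participation ratio

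$$
\kappa=\sum_x\pi(x)^2,
$$

which equals $2^{-N}$ for a flat wavefunction. The letter $C$ denotes absolute constants, and $\varpi=3.14159\ldots$

## III. Mixed Precision During Sampling

As in [1], rounding adds an error $\delta(x)$ to $\log\pi(x)$. The sampler then runs the MH kernel $\tilde P$ with target

$$
\tilde\pi=\pi e^{\delta}/Z,\qquad Z=\pi(e^\delta).
$$

Let $\varepsilon=\delta(Y)-\delta(X)$, where $X\sim\tilde\pi$ and $Y\sim q(\cdot|X)$. The main theorem of [1] assumes that $\varepsilon\sim\mathcal N(\mu,2\sigma^2)$ and that $P$ contracts total variation by a factor $r<1$ in one step. On a finite space $\varepsilon$ can be Gaussian only if $\delta$ is random. We therefore draw $\delta$ once, include it in the joint draw, and write $\mathbb E$ for the average. For $\mu=0$ the theorem reads

$$
\mathbb E\|\tilde\pi-\pi\|_{\rm TV}\le\frac{\mathbb E[1-e^{-|\varepsilon|}]}{1-r}=\frac{1-e^{\sigma^2}\operatorname{erfc}\sigma}{1-r}. \tag{1}
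$$

This estimate has two limitations. First, for single-spin flips on $\{0,1\}^N$ with $N\ge3$, the rows of $P$ at antipodal configurations have disjoint supports, so $r=1$. Second, the numerator is $2\sigma/\sqrt\varpi+O(\sigma^2)$, so (1) does not give the $O(\sigma^2)$ bias stated in [1]. Theorem III.4(a) below shows that the left side really is of first order.

Two known estimates serve as baselines. For centered Gaussian errors of variance at most $\sigma^2$, the Pinsker argument of [1] gives $\mathbb E\|\tilde\pi-\pi\|_{\rm TV}\le\sigma/2$. For general errors, the inequality of [4] gives $\mathbb E\|\tilde\pi-\pi\|_{\rm TV}\le\sqrt{D/\gamma}$, where

$$
D=\mathbb E\big[(1-e^{\varepsilon/2})_+^2\big].
$$

Both are of first order, and both concern only the stationary distribution.

### A. Properties of the Finite-Precision Markov Chain

Second order does hold for $\mathbb E\tilde\pi$, the law of a stationary sample when the noise is averaged out.

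**Theorem III.1.** *Suppose that $\delta$ and $-\delta$ have the same law. Then*

$$
\mathbb E\tilde\pi(x)\ge(1-2D/\gamma)\,\pi(x)\qquad\text{for all }x. \tag{2}
$$

*In particular, if $\varepsilon\sim\mathcal N(\mu,2\sigma^2)$, then*

$$
\|\mathbb E\tilde\pi-\pi\|_{\rm TV}\le\frac{2D}{\gamma}\le\frac{(\sigma+|\mu|)^2}{2\gamma}.
$$

The proof pairs $\delta$ with $-\delta$ and uses that the geometric mean of the two perturbed targets is proportional to $\pi$. For $\mu=0$ we have $2D=\mathbb E(1-e^{-|\varepsilon|/2})^2$. Since $\gamma\ge1-r$, the quantity $2D/\gamma$ then never exceeds the right side of (1).

We now turn to finite times. To exclude periodicity we use the lazy kernel $K=(I+\tilde P)/2$. For a starting law $\nu$ that does not depend on $\delta$, put

$$
\nu_t=\nu K^t,\qquad W=\|\nu/\pi\|_\pi\ge1 .
$$

From here on, $\sigma$ measures the error at a single configuration.

**Theorem III.2.** *Let $\delta$ be a centered Gaussian vector with arbitrary covariance and $\operatorname{Var}\delta(x)\le\sigma^2$ for all $x$. For $t\ge1$,*

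$$
\mathbb E\|\nu_t-\tilde\pi\|_{\rm TV}\le\eta_t:=\frac{We^{3\sigma^2}}{\sqrt{\gamma t}} .
$$

*Moreover, $\mathbb E\|\nu_t-\pi\|_{\rm TV}\le\sigma/2+\eta_t$ and $\|\mathbb E\nu_t-\pi\|_{\rm TV}\le\sigma^2/2+\eta_t$.*

The proof routes $\nu-\tilde\pi$ along the electrical flow of the exact chain and estimates the energy of that flow in the perturbed network. Summing over edges, instead of taking the worst edge, is the idea behind [12, Theorem 2.2]. The flow is correlated with the perturbed conductances, and we separate the two by hypercontractivity.

For independent errors, as in the noisy Boltzmann machine of [1], convergence is much faster and Gaussianity is not needed. Define

$$
T(\Lambda)=\frac{C_0\Lambda}{\gamma}\exp\big(2\sigma\sqrt\Lambda+C_0\sigma^2\big), \tag{3}
$$

where $C_0$ is a sufficiently large absolute constant.

**Theorem III.3.** *Let the errors $\delta(x)$ be independent, with $\Pr(\pm\delta(x)>s)\le e^{-s^2/2\sigma^2}$ for all $s>0$. For $\Lambda\ge1$, $t\ge T(\Lambda)$ and every $f:\mathcal X\to\mathbb R$,*

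$$
\mathbb E|\nu_t(f)-\tilde\pi(f)|\le We^{-\Lambda}\,\|f-\pi(f)\|_\pi,\qquad
\mathbb E\|\nu_t-\tilde\pi\|_{\rm TV}\le We^{-\Lambda/2}.
$$

*The same holds if $\delta$ is constant on the classes of a partition of $\mathcal X$, such as symmetry orbits, and independent between classes.*

The proof introduces barriers and traps one level at a time, in such a way that each new level is independent of the solution already built. We show that the joint effect of barriers of height $j\sigma$ and traps of depth $k\sigma$ has mean square about $e^{-(j^2+k^2)/2}$, whatever the size of $\mathcal X$. Together they slow the chain by at most about $e^{(j+k)\sigma}$. The worst case is $j=k\approx\sqrt\Lambda$, which gives (3).

Combining this with elementary stationary estimates gives our replacement for (1).

**Theorem III.4 (MH with Gaussian noise, at finite time).** *Let the $\delta(x)$ be independent $\mathcal N(0,\sigma^2)$ variables, and put $\kappa_\sigma=(e^{\sigma^2}-1)\kappa$. For $\Lambda\ge1$, $t\ge T(\Lambda)$ and every $f:\mathcal X\to[0,1]$,*

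$$
\begin{aligned}
&\text{(a)}&&\Big|\,\mathbb E\|\nu_t-\pi\|_{\rm TV}-\operatorname{erf}\Big(\frac{\sigma}{2\sqrt2}\Big)\Big|\le\tfrac12\sqrt{\kappa_\sigma}+We^{-\Lambda/2},\\
&\text{(b)}&&\mathbb E|\nu_t(f)-\pi(f)|\le2\sqrt{\kappa_\sigma}+We^{-\Lambda},\\
&\text{(c)}&&\|\mathbb E\nu_t-\pi\|_{\rm TV}\le2\kappa_\sigma+We^{-\Lambda}.
\end{aligned}
$$

*The same bounds hold for $\tilde\pi$ in place of $\nu_t$, without the terms containing $W$.*

Mixing thus affects the burn-in and not the bias. For small $\kappa$, part (a) identifies the left side of (1) at every fixed noise level. Its value for small $\sigma$ is $\sigma/\sqrt{2\varpi}$, which is below the right side of (1) by the factor $2\sqrt2/(1-r)$. Parts (b) and (c) show that a fixed observable is affected far less. Its error is $O(\sigma\sqrt\kappa)$ and its mean error is $O(\sigma^2\kappa)$. Both are exponentially small in $N$ whenever $\kappa$ is.

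## IV. Solvable Examples

We test the bounds on two families, both sampled with single-spin flips.

### A. Flat wavefunction

Let $\pi$ be uniform on $\{0,1\}^N$, so that $\gamma=2/N$.

First take $N$ even and $\delta=gS/2$, where $S(x)=\sum_i(2x_i-1)$ and $g\sim\mathcal N(0,2\sigma^2)$. Then $\varepsilon=\pm g$ and $D=\sigma^2/4+O(\sigma^3)$. Since $\tilde\pi/\pi=e^{gS/2}\cosh^{-N}(g/2)$, for fixed $N$ we have

$$
\mathbb E\tilde\pi/\pi=1+\tfrac14\sigma^2(S^2-N)+O(\sigma^4).
$$

At $S=0$ this matches (2) to leading order, so the constant $2$ in (2) is optimal. By the central limit theorem, the leading term of $\|\mathbb E\tilde\pi-\pi\|_{\rm TV}$ is of order $\sigma^2/\gamma$.

Next take independent $\mathcal N(0,\sigma^2)$ errors, with $\sigma$ fixed and $N\to\infty$. Let $x^*$ maximize $\delta$ over the configurations of even parity. In probability, $\delta(x^*)\sim\sigma\sqrt{2N\log2}$ and $\tilde\pi(x^*)\to0$. The neighbors of $x^*$ have odd parity, so the average of $e^\delta$ over them has mean $e^{\sigma^2/2}$. Testing with the indicator of $x^*$ gives, with probability tending to one,

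$$
\operatorname{gap}(\tilde P)\le\exp\big(-(1-o(1))\,\sigma\sqrt{2N\log2}\big).
$$

Nevertheless $T(\Lambda)=O(N)$ for fixed $\Lambda$. No estimate of the perturbed gap could therefore prove Theorem III.3.

### B. Peaked wavefunction

A single trap behind a single barrier shows that the leading exponent in (3) is necessary.

**Theorem IV.1.** *Let $N\ge2$, $\sigma>0$ and $\sqrt\Lambda\ge\sigma+4+1/\sigma$. There are a target on $\{0,1\}^N$, a start with $W\le\sqrt2$ and an indicator function $f$ such that, for independent $\mathcal N(0,\sigma^2)$ errors,*

$$
\mathbb E[\nu_t(f)-\tilde\pi(f)]\ge e^{-\Lambda}\qquad\text{for all }\ t\le\frac1{6\gamma}\exp\big(2\sigma\sqrt\Lambda-2\sigma^2-8\sigma\big).
$$

For fixed $\sigma$ and $\Lambda\to\infty$, the worst-case burn-in for expectations is therefore $\gamma^{-1}\exp\big((2+o(1))\sigma\sqrt\Lambda\big)$.

## V. Conclusion

Frozen rounding errors can destroy the spectral gap of an MH chain. From a warm start and at fixed accuracy, however, they cost only a factor that depends on the noise level, for every target and proposal. For independent Gaussian errors, the bias that remains in an observable is controlled by the inverse participation ratio.

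The results have limits. Theorems III.2–III.4 assume control of the error at each configuration, which is stronger than control of its increments. We have not optimized $C_0$, and for the random energy model, where $\sigma^2$ is proportional to $N$, the coefficient of $\sigma^2$ in [12] is better than ours. For accuracy $e^{-\Lambda}$ in $\mathbb E\|\nu_t-\tilde\pi\|_{\rm TV}$, we only locate the coefficient of $\sigma\sqrt\Lambda$ between $2$ and $2\sqrt2$. Finally, we do not know whether (3) extends to arbitrary Gaussian covariances.

## Appendix A: Spectral properties of the Markov kernel

For $w:\mathcal X\to(0,\infty)$, let $P_w$ be the MH kernel with target proportional to $\pi w$, and put $L_w=I-P_w$. Thus $P_1=P$, and $P_w=\tilde P$ for $w=e^\delta$.

An edge is a pair $e=\{x,y\}$ of distinct states with $P(x,y)>0$. Fix an orientation of each edge and write $\nabla_eu=u(y)-u(x)$. The conductances

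$$
c_e^w=\min\{\pi(x)w(x)q(y|x),\ \pi(y)w(y)q(x|y)\},\qquad c_e=c_e^1,
$$

satisfy

$$
\min\{w(x),w(y)\}\le c_e^w/c_e\le\max\{w(x),w(y)\}. \tag{A1}
$$

The operator $L_w$ is self-adjoint for $\langle u,v\rangle_w=\pi(wuv)$, and its Dirichlet form is

$$
\mathcal E_w(u,v)=\langle u,L_wv\rangle_w=\sum_ec_e^w\,\nabla_eu\,\nabla_ev .
$$

Put $\mathcal E_w(u)=\mathcal E_w(u,u)$ and $V_w(u)=\min_{a\in\mathbb R}\pi(w(u-a)^2)$. The Poincaré inequality is $\gamma V_1\le\mathcal E_1$. Since $V_w\le(\max w)V_1$ and $\mathcal E_w\ge(\min w)\mathcal E_1$, we obtain the Holley–Stroock bound [9]

$$
V_w(e^{-sL_w}u)\le\exp\Big(-2s\gamma\,\frac{\min w}{\max w}\Big)V_w(u). \tag{A2}
$$

Now let $w=e^\delta$ and $h=\nu/\pi$. Let $\chi_i$ be orthonormal eigenfunctions of $L_w$ for its nonzero eigenvalues $\lambda_i\in(0,2]$, and put $a_i=\langle h/w,\chi_i\rangle_w$. By reversibility,

$$
\nu_t-\tilde\pi=\pi w\sum_ia_i(1-\lambda_i/2)^t\chi_i .
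$$

Using $0\le1-\lambda_i/2\le e^{-\lambda_i/2}$, and Cauchy–Schwarz for the first bound, we get

$$
4\|\nu_t-\tilde\pi\|_{\rm TV}^2\le Z\sum_ia_i^2e^{-\lambda_it},\qquad
|\nu_t(f)-\tilde\pi(f)|\le\sum_i|a_i\langle f,\chi_i\rangle_w|\,e^{-\lambda_it/2}. \tag{A3}
$$

## Appendix B: Proofs

### Proof of Theorem III.1

*Step 1: A Hellinger estimate.* This step follows [4]. Let $\rho=\sqrt{\tilde\pi/\pi}$, which is a unit vector in $L^2(\pi)$. Define $\theta\in[0,\varpi/2]$ by $\cos\theta=\pi(\rho)$. Count each edge from the endpoint where $\rho$ is larger, and use $P(x,y)\le q(y|x)$ for $y\ne x$. This gives

$$
\gamma\sin^2\theta=\gamma V_1(\rho)\le\mathcal E_1(\rho)\le\sum_{x,y}\tilde\pi(x)q(y|x)\big(1-e^{(\delta(y)-\delta(x))/2}\big)_+^2 .
$$

Hence $\mathbb E\sin^2\theta\le D/\gamma$.

*Step 2: Pairing opposite errors.* Let $\rho_\pm$ and $\theta_\pm$ correspond to $\pm\delta$. The function $\rho_+\rho_-$ is a positive constant $\beta$, so $\beta=\pi(\rho_+\rho_-)$. The triangle inequality for angles gives $\beta\ge\cos(\theta_++\theta_-)$. Since $\beta>0$ and $0\le\cos(\theta_+-\theta_-)\le1$,

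$$
\frac{\rho_+^2+\rho_-^2}{2}\ge\beta\ge\cos(\theta_++\theta_-)\cos(\theta_+-\theta_-)=1-\sin^2\theta_+-\sin^2\theta_- .
$$

Taking expectations and using the symmetry of $\delta$ proves (2). Summing $(\pi-\mathbb E\tilde\pi)_+$ over $\mathcal X$ gives the total variation bound $2D/\gamma$.

*Step 3: Gaussian increments.* We have $(1-e^{\varepsilon/2})_+\le\frac12\big((\mu-\varepsilon)_++|\mu|\big)$ and $\mathbb E(\mu-\varepsilon)_+^2=\sigma^2$. Thus $D\le(\sigma+|\mu|)^2/4$. ∎

### Proof of Theorem III.2

We use the following case of Nelson's inequality [15]. Let $\delta'$ be an independent copy of a centered Gaussian vector $\delta$, and put $\mathcal TF(\delta)=\mathbb E_{\delta'}F\big((\delta+\sqrt2\,\delta')/\sqrt3\big)$. Then $\|\mathcal TF\|_{L^4}\le\|F\|_{L^2}$.

*Step 1: Reduction to a flow energy.* Let $U=\sum_ia_i^2/\lambda_i$ and $g=\sum_ia_i\chi_i/\lambda_i$. Then $\tilde\pi(g)=0$ and $U=\mathcal E_w(g)=\nu(g)$.

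For any function $v$, let $\Psi_v$ solve

$$
L_1\Psi_v=\pi(v)h-v,\qquad \pi(\Psi_v)=0.
$$

The right side has $\pi$-mean zero, so $\Psi_v$ exists, and it is linear in $v$. By Cauchy–Schwarz,

$$
ZU=\pi\big((Zh-w)g\big)=\mathcal E_1(\Psi_w,g)\le\sqrt{QU},\qquad Q=\sum_e\frac{c_e^2}{c_e^w}(\nabla_e\Psi_w)^2 .
$$

Thus $U\le Q/Z^2$. Since $\lambda e^{-\lambda t}\le1/t$, Eq. (A3) gives $4\|\nu_t-\tilde\pi\|_{\rm TV}^2\le Q/(tZ)$.

*Step 2: Averaging the energy.* Put $v(x)=\exp\big(\sqrt3\,\delta(x)-\operatorname{Var}\delta(x)\big)$. Then $\mathcal Tv(x)=w(x)$ and $\mathbb Ev(x)^2\le e^{4\sigma^2}$. By linearity, $\nabla_e\Psi_w=\mathcal T\,\nabla_e\Psi_v$. By (A1), $\mathbb E(c_e/c_e^w)^2\le2e^{2\sigma^2}$. Apply Cauchy–Schwarz and Nelson's inequality on each edge, and then use the gap of $P$:

$$
\mathbb EQ\le\sqrt2\,e^{\sigma^2}\,\mathbb E\,\mathcal E_1(\Psi_v)\le\frac{\sqrt2\,e^{\sigma^2}}{\gamma}\,\mathbb E\|\pi(v)h-v\|_\pi^2\le\frac{2\sqrt2\,W^2e^{5\sigma^2}}{\gamma}.
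$$

The last inequality uses $(a-b)^2\le a^2+b^2$ for $a,b\ge0$.

*Step 3: Conclusion.* Jensen's inequality gives $\mathbb EZ^{-1}\le\mathbb E\,\pi(1/w)\le e^{\sigma^2/2}$. Hence

$$
\mathbb E\|\nu_t-\tilde\pi\|_{\rm TV}\le\tfrac12\big(\mathbb EZ^{-1}\,\mathbb EQ/t\big)^{1/2}\le\eta_t .
$$

Next, $\mathbb E\,\mathrm{KL}(\pi\|\tilde\pi)=\mathbb E\log Z\le\sigma^2/2$, so Pinsker's inequality gives $\mathbb E\|\tilde\pi-\pi\|_{\rm TV}\le\sigma/2$. Jensen's inequality also gives $\mathbb E\tilde\pi\ge\pi e^{-\mathbb E\log Z}\ge(1-\sigma^2/2)\pi$. The two remaining claims follow from the triangle inequality. ∎

### Proof of Theorem III.3

Fix a deterministic $\phi$ with $\|\phi\|_\pi=1$. Let either $\phi_w=\phi$ for all $w$, or $\phi_w=\phi/w$ for all $w$. Put $s=t/4$ and $u_w=e^{-sL_w}\phi_w$. The main task is to show that, for $w=e^\delta$,

$$
\max\{1,\mathbb EZ\}\ \mathbb EV_w(u_w)\le e^{-\Lambda}. \tag{B1}
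$$

*Step 1: Building the noise from independent levels.* Let $I_0=[-2\sigma,2\sigma]$. For $i\ge1$ let $I_i=((i+1)\sigma,(i+2)\sigma]$ and $I_{-i}=-I_i$. Order the levels as $0\prec-1\prec1\prec-2\prec2\prec\cdots$. For a given $x$, put

$$
\alpha_i=\Pr(\delta(x)\in I_i),\qquad \bar\alpha_i=\sum_{i'\preceq i}\alpha_{i'}\ge1-2e^{-2}.
$$

For every $x$ and $i$, take the following variables, all independent:

- a flag $b_i(x)\in\{0,1\}$, equal to $1$ with probability $\alpha_i/\bar\alpha_i$;
- a value $\zeta_i(x)$ with the law of $\delta(x)$ conditioned on $I_i$, or any point of $I_i$ if $\alpha_i=0$.

In the partition version, take one such family for each class. Note that $b_0(x)=1$. For $i\ne0$,

$$
\Pr(b_i(x)=1)\le\frac{e^{-(|i|+1)^2/2}}{1-2e^{-2}}\le\tfrac12p_i,\qquad p_i:=e^{-i^2/2}. \tag{B2}
$$

Hence only finitely many flags equal $1$, almost surely. The product of $1-\alpha_{i'}/\bar\alpha_{i'}$ over $i'\succ i$ telescopes to $\bar\alpha_i$. The last flagged level at $x$ is therefore $i$ with probability $\alpha_i$, and we may realize $\delta(x)$ as the value $\zeta_i(x)$ at that level.

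For $j,k\ge0$, define $\delta^{jk}$ by the same rule, using only the levels $-j\le i\le k$. Put $w^{jk}=\exp\delta^{jk}$ and $R_m=e^{(m+2)\sigma}$. Then

$$
R_{j+k}^{-1}\le w^{jk}\le R_{j+k},\qquad \frac{\max w^{jk}}{\min w^{jk}}\le e^{(j+k+4)\sigma}. \tag{B3}
$$

Write $u^{jk}=u_{w^{jk}}$, with $u^{jk}=0$ if an index equals $-1$. Define the mixed difference

$$
\Delta^{jk}u=u^{jk}-u^{j-1,k}-u^{j,k-1}+u^{j-1,k-1}.
$$

Almost surely only finitely many of these are nonzero, and they sum to $u_w$. In Steps 2 and 3 we prove

$$
\big(\mathbb E\|\Delta^{jk}u\|_\pi^2\big)^{1/2}\le CR_{j+k}^6\sqrt{p_jp_k}. \tag{B4}
$$

*Step 2: The resolvent equation.* Fix $j,k$ and write $R=R_{j+k}$. Fix $z=|z|e^{\mathrm i\vartheta}\ne0$ with $|\vartheta|\le2\varpi/3$. In this step $w$ is any weight with $R^{-1}\le w\le R$.

We work with complex vectors indexed by the vertices and edges together, with the Euclidean norm. Define a real injective matrix $J$, a diagonal matrix $A_w$ and vectors $\xi_w,\bar\xi$ as follows.

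| | at a vertex $x$ | at an edge $e$ |
|---|---|---|
| $Jv$ | $\sqrt{\lvert z\rvert\pi(x)}\,v(x)$ | $\sqrt{c_e}\,\nabla_ev$ |
| $A_w$ | $e^{\mathrm i\vartheta}w(x)$ | $c_e^w/c_e$ |
| $\xi_w$ | $\sqrt{\pi(x)/\lvert z\rvert}\,w(x)\phi_w(x)$ | $0$ |
| $\bar\xi$ | $\sqrt{\pi(x)/\lvert z\rvert}\,\lvert\phi(x)\rvert$ | $0$ |

Then $\|\bar\xi\|=|z|^{-1/2}$, and $|\xi_w|\le R\bar\xi$ coordinatewise. The function $v_w=(z+L_w)^{-1}\phi_w$ solves $J^{\mathsf T}A_wJv_w=J^{\mathsf T}\xi_w$.

By (A1), every diagonal entry of $e^{-\mathrm i\vartheta/2}A_w$ has modulus at most $R$ and real part at least $1/(2R)$. So $J^{\mathsf T}A_wJ$ is invertible, and we may set

$$
G_w=J(J^{\mathsf T}A_wJ)^{-1}J^{\mathsf T}.
$$

If $y=G_w\xi$, then $y^*A_wy=y^*\xi$, so $\|y\|^2/(2R)\le\|y\|\|\xi\|$. Thus $\|G_w\|\le2R$.

Put $y_w=Jv_w=G_w\xi_w$ and $F_w(y)=\xi_w-A_wy$. Since $J^{\mathsf T}F_w(y_w)=0$, for any two such weights we have

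$$
G_{w'}F_w(y_w)=0,\qquad y_w-y=G_wF_w(y)\quad\text{for }y\in\operatorname{Ran}J. \tag{B5}
$$

We also have

$$
|F_w(y)|\le R(\bar\xi+|y|)\ \text{ coordinatewise},\qquad \big\|\bar\xi+|y_w|\big\|\le3R^2\|\bar\xi\|. \tag{B6}
$$

*Step 3: First and mixed differences.* Write $\|Y\|_2=(\mathbb E\|Y\|^2)^{1/2}$. For $i\ne0$, let $S_i$ consist of the vertices flagged at level $i$ and the edges incident to them. By (B2), each index belongs to $S_i$ with probability at most $p_i$. Hence

$$
\|\mathbf 1_{S_i}Y\|_2\le\sqrt{p_i}\,\|Y\|_2\qquad\text{if }Y\text{ is independent of }S_i. \tag{B7}
$$

Admitting level $i$ changes $A_w$ and $\xi_w$ only on $S_i$.

Let $w$ be one of the truncated weights appearing in $\Delta^{jk}$, and let $w'$ be another, obtained from $w$ by admitting one more level $i$. By (B5),

$$
y_{w'}-y_w=G_{w'}(F_{w'}-F_w)(y_w).
$$

The vector $y_w$ is independent of $S_i$, so (B6) and (B7) give

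$$
\|y_{w'}-y_w\|_2\le2R\cdot2R\cdot3R^2\sqrt{p_i}\,\|\bar\xi\|=12R^4\sqrt{p_i}\,\|\bar\xi\|. \tag{B8}
$$

Now let $j,k\ge1$. Label the weights $w^{j-1,k-1},w^{j,k-1},w^{j-1,k},w^{jk}$ by $00,10,01,11$. By (B5),

$$
\Delta^{jk}y=G_{11}\big[F_{11}(y_{10}+y_{01}-y_{00})-F_{10}(y_{10})-F_{01}(y_{01})+F_{00}(y_{00})\big].
$$

Expanding each affine map around $y_{00}$, the bracket equals

$$
(F_{11}-F_{10}-F_{01}+F_{00})(y_{00})-(A_{11}-A_{10})(y_{10}-y_{00})-(A_{11}-A_{01})(y_{01}-y_{00}).
$$

The first term vanishes outside $S_{-j}\cap S_k$. The two sets and $y_{00}$ are mutually independent, so by (B6) and (B7) this term has norm at most $12R^3\sqrt{p_jp_k}\,\|\bar\xi\|$.

In the second term, $A_{11}-A_{10}$ vanishes outside $S_k$. Its entries have modulus at most $R$, because corresponding entries of the two matrices have the same phase. The vector $y_{10}-y_{00}$ does not involve level $k$. By (B7) and (B8), this term has norm at most $12R^5\sqrt{p_jp_k}\,\|\bar\xi\|$. The third term is bounded in the same way. Therefore

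$$
\|\Delta^{jk}y\|_2\le72R^6\sqrt{p_jp_k}\,\|\bar\xi\|.
$$

Since $p_0=1$, this also holds when $j$ or $k$ is zero, by (B6) and (B8).

As $\|v\|_\pi\le|z|^{-1/2}\|Jv\|$, we have shown that

$$
\big(\mathbb E\|\Delta^{jk}v\|_\pi^2\big)^{1/2}\le72R^6\sqrt{p_jp_k}\,/|z|.
$$

Let $\Gamma$ consist of the arc $|z|=1/s$, $|\vartheta|\le2\varpi/3$, and the two rays $\vartheta=\pm2\varpi/3$, $|z|\ge1/s$, oriented upward. The spectrum of $-L_w$ lies to its left, so

$$
u_w=\frac1{2\varpi\mathrm i}\int_\Gamma e^{sz}\,v_w\,dz .
$$

By scaling, $\int_\Gamma|e^{sz}|\,|dz|/|z|$ is a finite absolute constant. Minkowski's inequality now proves (B4).

*Step 4: Restoring the true weights.* From now on $w=e^\delta$. Define the seminorm $\mathcal M(g)=(\mathbb EV_w(g))^{1/2}$ on random functions. We have

$$
w(x)\le e^{(k+2)\sigma}+\sum_{i>k}b_i(x)e^{(i+2)\sigma}.
$$

The right side involves only levels above $k$. By (B2), its mean is at most $CR_ke^{\sigma^2/2}$. If $g$ depends only on the levels $-j\le i\le k$, then $V_w(g)\le\pi\big(w(g-\pi(g))^2\big)$ and independence give

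$$
\mathcal M(g)^2\le CR_{j+k}\,e^{\sigma^2/2}\,\mathbb EV_1(g). \tag{B9}
$$

Taking $k=0$ also gives $\mathbb EZ\le Ce^{2\sigma+\sigma^2/2}$.

*Step 5: Summation.* We use the telescoping identity of the sparse-grid combination technique [16]. For $n\ge1$,

$$
u_w=\sum_{j+k=n}u^{jk}-\sum_{j+k=n-1}u^{jk}+\sum_{j+k>n}\Delta^{jk}u .
$$

For each of the $2n+1$ terms in the first two sums, (A2) and (B3) give

$$
V_1(u^{jk})\le R_nV_{w^{jk}}(u^{jk})\le R_n^2\exp\big(-2s\gamma e^{-(n+4)\sigma}\big).
$$

The last sum has $m+1$ terms with $j+k=m$, and for each of them $\sqrt{p_jp_k}\le e^{-m^2/8}$. By (B4) and (B9), the square root of the left side of (B1) is at most

$$
Ce^{\sigma+\sigma^2/2}\Big[(2n+1)R_n^{3/2}\exp\big(-s\gamma e^{-(n+4)\sigma}\big)+\sum_{m>n}(m+1)R_m^{13/2}e^{-m^2/8}\Big].
$$

With $a=7\sigma+1$ and an absolute constant $C_1\ge1$, this is at most

$$
C_1e^{a^2+an}\exp\big(-s\gamma e^{-(n+4)\sigma}\big)+C_1e^{a^2}\sum_{m>n}e^{am-m^2/8}. \tag{B10}
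$$

Choose $n=\lceil2\sqrt\Lambda+(4+B)a\rceil$ with $B>0$. Since $am-m^2/8=2a^2-(m-4a)^2/8$, the second term of (B10) is at most

$$
C\exp\big(3a^2-B^2a^2/8-\Lambda/2\big).
$$

As $a\ge1$, a large absolute $B$ makes this at most $\frac12e^{-\Lambda/2}$.

The first term of (B10) is at most $\frac12e^{-\Lambda/2}$ provided that

$$
s\gamma\ge e^{(n+4)\sigma}\big(\Lambda/2+a^2+an+\log(2C_1)\big).
$$

The bracket is at most $Ca^2\Lambda$, and $(n+4)\sigma\le2\sigma\sqrt\Lambda+(9+B)a\sigma$. Also $a^2e^{(9+B)a\sigma}\le Ce^{C\sigma^2}$. So the condition holds for $t=4s\ge T(\Lambda)$ once $C_0$ is large enough. This proves (B1).

*Step 6: Conclusion.* By (A3) and Cauchy–Schwarz,

$$
|\nu_t(f)-\tilde\pi(f)|^2\le V_w\big(e^{-sL_w}(h/w)\big)\,V_w\big(e^{-sL_w}(f-\pi(f))\big),
$$

$$
4\|\nu_t-\tilde\pi\|_{\rm TV}^2\le Z\,V_w\big(e^{-sL_w}(h/w)\big).
$$

Take square roots and apply Cauchy–Schwarz to the expectation. Then use (B1), rescaled, with $\phi_w=h/w$ and with $\phi_w=f-\pi(f)$. Both claims follow. ∎

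### Proof of Theorem III.4

By Theorem III.3 and the triangle inequality, it suffices to prove the stationary bounds. Let $\omega=e^{\delta-\sigma^2/2}$ and $\bar Z=\pi(\omega)$. Then $\tilde\pi=\pi\omega/\bar Z$, and independence gives $\mathbb E(\bar Z-1)^2=\kappa_\sigma$.

For (a), the triangle inequality gives

$$
\big|\,\|\tilde\pi-\pi\|_{\rm TV}-\tfrac12\pi(|\omega-1|)\,\big|\le\tfrac12\pi\big(|\omega/\bar Z-\omega|\big)=\tfrac12|\bar Z-1| .
$$

The number $\frac12\mathbb E|\omega(x)-1|$ is the total variation distance between $\mathcal N(0,\sigma^2)$ and $\mathcal N(\sigma^2,\sigma^2)$. It equals $\operatorname{erf}\big(\sigma/(2\sqrt2)\big)$, which proves (a).

For (b) and (c), put $d=\tilde\pi(f)-\pi(f)$ and $Y=\pi\big(\omega(f-\pi(f))\big)$. Then

$$
\mathbb EY=0,\qquad \mathbb EY^2\le\kappa_\sigma,\qquad d=Y-(\bar Z-1)d .
$$

Since $|d|\le1$, we get $(\mathbb Ed^2)^{1/2}\le2\sqrt{\kappa_\sigma}$, which proves (b). Using the identity again, $|\mathbb Ed|=|\mathbb E[(\bar Z-1)d]|\le2\kappa_\sigma$. Taking the supremum over deterministic $f:\mathcal X\to[0,1]$ proves (c). ∎

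### Proof of Theorem IV.1

*Step 1: The target.* Put $b=\sqrt\Lambda-\sigma-4$, so that $\sigma b\ge1$, and let $\tau=\frac12e^{-\sigma b}$. Let $\pi$ be proportional to $(\tau,\tau,1)$ on the three configurations

$$
x_0=(0,0,0,\dots,0),\qquad x_1=(1,0,0,\dots,0),\qquad x_2=(1,1,0,\dots,0).
$$

Then

$$
N(I-P)=\begin{pmatrix}1&-1&0\\-1&2&-1\\0&-\tau&\tau\end{pmatrix}.
$$

The two nonzero eigenvalues have sum $3+\tau$ and product $1+2\tau$, so $\gamma\ge1/(3N)$.

Start the chain at $x_2$, so that $W^2=1+2\tau\le2$. Let $f$ be the indicator of $x_2$. The error

$$
d_t=\nu_t(f)-\tilde\pi(f)=K^t(x_2,x_2)-\tilde\pi(x_2)
$$

is nonnegative for every $\delta$, because $K$ is reversible with nonnegative spectrum. Reversibility also gives

$$
d_t=\sum_{i=0,1}\tilde\pi(x_i)\Big(1-\frac{K^t(x_i,x_2)}{\tilde\pi(x_2)}\Big). \tag{B11}
$$

*Step 2: A trap behind a barrier.* Consider the event

$$
\delta(x_0)/\sigma\in[b,b+1],\qquad \delta(x_1)/\sigma\in[-b-1,-b],\qquad \delta(x_2)/\sigma\in[1,2].
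$$

Its probability is at least $0.135\,e^{-(b+1)^2}/(2\varpi)\ge e^{-(b+1)^2}/50$.

On this event, the masses $(m_0,m_1,m_2)=(\tau e^{\delta(x_0)},\tau e^{\delta(x_1)},e^{\delta(x_2)})$ satisfy

$$
\tfrac12\le m_0\le\tfrac12e^\sigma,\qquad m_1/m_0\le e^{-2\sigma b}\le\tfrac14,\qquad e^\sigma\le m_2\le e^{2\sigma}.
$$

Hence $\tilde\pi(x_2)\ge\frac12$ and $\tilde\pi(x_0)\ge\frac14e^{-2\sigma}$.

One step of $K$ leaves $x_0$ with probability at most $e^{-2\sigma b}/(2N)$. The assumed bound on $t$ gives $t\le e^{2\sigma b}/(6\gamma)\le Ne^{2\sigma b}/2$, so $K^t(x_0,x_2)\le\frac14$. By (B11),

$$
d_t\ge\tfrac12\tilde\pi(x_0)-\tilde\pi(x_1)\ge\tfrac14\tilde\pi(x_0)\ge\tfrac1{16}e^{-2\sigma}.
$$

*Step 3: Conclusion.* Since $d_t\ge0$ outside the event,

$$
\mathbb Ed_t\ge\frac1{800}\,e^{-2\sigma-(b+1)^2}\ge e^{-7-2\sigma-(b+1)^2}.
$$

Finally, $\Lambda=\big((b+1)+(\sigma+3)\big)^2\ge(b+1)^2+2\sigma+7$, so $\mathbb Ed_t\ge e^{-\Lambda}$. ∎
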